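# Equitable partitioning in compact geodesic spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to divide a territory among $n$ facilities so that each serves a prescribed share of the demand, the total distance is minimal, and each district contains a shortest path from each of its points to its facility. Carlsson, Carlsson and Devulapalli showed that such star-convex districts exist in planar polygons with obstacles. We show that, in every compact geodesic space and for every demand distribution, the ties left by the dual problem can be reduced to at most $n-1$ regions, each entered through a single point. For demand without atoms, we obtain an optimal partition in which facilities reach their customers using only their own districts and $3(n-1)$ shared shortest paths. This holds for subsets of surfaces with any geodesic metric, polyhedra of any dimension under any norm, Riemannian manifolds with smooth boundary, and Euclidean convex bodies with finitely many disjoint convex obstacles. In a general compact geodesic space it holds if a further set of arbitrarily small mass is shared. An example in $\mathbb R^3$ shows that this set cannot be removed.

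**Keywords:** semi-discrete optimal transport; weighted Voronoi diagrams; star-convexity; geodesic spaces

## 1 Introduction

A good division of a territory into service districts balances the workloads of the facilities and keeps customers close to the facility that serves them. It should also let a facility reach its customers without crossing another district. The first two goals define a transportation problem. This paper asks when the third can be met at no extra cost.

Carlsson, Carlsson and Devulapalli [8] answered this question for a planar polygon with polygonal obstacles and a positive demand density. Their main theorem provides multipliers $\lambda_i^*$ such that a point $x$ is served by a facility $p_i$ minimizing $d(x,p_i)-\lambda_i^*$. This rule leaves the assignment undetermined wherever there is a tie, and ties can carry positive mass. They observe that each tied region lies behind a reflex vertex, and they divide it by a depth-first search from that vertex. The resulting districts are star-convex.

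The reflex vertex is special to that setting. In three dimensions, two facilities related by a rotation about an edge of an obstacle can tie on a solid region that is entered along the whole edge. In a general metric, the tied regions of different groups of facilities can lie behind one another, so that the way one is divided constrains the others.

We strengthen the result of [8] in three steps.

1. In every compact geodesic space, and for every demand distribution, the multipliers can be refined so that at most $n-1$ ambiguous regions remain. Each is star-convex about a single point, its *hub*, through which all of its candidate facilities reach it (Theorem 2). The bound $n-1$ is sharp.
2. If demand has no atoms, there is an optimal partition in which service paths leave their districts only along $3(n-1)$ fixed shortest paths and within a set of arbitrarily small mass. That set is empty for the four classes of territories in Section 2 (Theorem 3). For polyhedra of dimension at least two with a semialgebraic norm and a demand density, the districts can be taken closed and semialgebraic (Theorem 6).
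3. The exact statement is false in general. It holds for every compact geodesic space that embeds in the plane, but fails for a compact subset of $\mathbb R^3$ with its path metric and demand proportional to surface area (Theorem 7).

These are existence and structure theorems; we make no claim about running time.

### Related work

The dual problem is a case of Kantorovich duality [18]. The existence of an optimal partition for atomless demand, with no control on its shape, follows from Dvoretzky, Wald and Wolfowitz [12]. We claim neither fact as new. Cavalletti [9] constructs optimal maps to general targets around a smooth convex obstacle.

Geometric descriptions of optimal partitions usually require ties to be negligible. This is the setting of Aurenhammer, Hoffmann and Aronov [4] and of Geiß, Klein, Penninger and Rote [13], who ask how far their assumptions on the distance can be relaxed. Hartmann and Schuhmacher [14] treat Euclidean distance. Dieci and Omarov [11] prove that weighted cells in a convex normed domain are star-shaped, but exclude $\ell_1$ and $\ell_\infty$ from their partitioning results because the cells can overlap in positive area. On finite graphs, Brieden, Gritzmann and Klemm [6] obtain star-shaped fractional clusters from the relative interior of the optimal face; these clusters share all tied vertices.

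From [8] we take two ideas: behind a single entry point only the amounts assigned to the facilities matter, and those amounts can be laid out in depth-first order. Breaking ties by further objectives is also an old idea. It appears in the lexicographic simplex method [10], in Krylov's selection theorem [16], and in secondary variational problems for the Monge problem [3]. Our contribution is to use enough objectives to determine the *difference of two paths as a measure*. This produces the hubs and bounds their number.

### Notational conventions and technical assumptions

Throughout, $(R,d)$ is a compact metric space in which any two points are joined by a *shortest path*, meaning an isometric image of a compact interval. Demand is a Borel probability measure $\mu$, and "measurable" refers to its completion. The facilities $p_1,\dots,p_n\in R$ are distinct. Their shares $c_i>0$ sum to $1$, and $c(T)=\sum_{i\in T}c_i$.

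A set is *star-convex about $p$* if each of its points is joined to $p$ by some shortest path of $R$ that lies in the set. One cannot ask for all shortest paths. Take $[-1,1]^2$ with the $\ell_1$ norm, facilities $(-1,0)$ and $(0,-1)$, and uniform demand on $[0,1]^2$. Both districts would then have to contain a square $[0,\delta]^2$.

## 2 Problem formulation and applications

We seek a partition of $R$ into disjoint measurable sets that solves

$$\underset{R_1,\dots,R_n}{\text{minimize}}\ \sum_{i=1}^n\int_{R_i}d(x,p_i)\,d\mu\qquad\text{s.t.}\quad \mu(R_i)=c_i\quad\forall i. \tag{1}$$

The relaxation of (1) replaces the indicators of the $R_i$ by measurable functions $I_i\ge0$ with $\sum_iI_i=1$ and $\int I_i\,d\mu=c_i$. The dual problem is

$$\underset{\lambda\in\mathbb R^n}{\text{maximize}}\quad h(\lambda)=\mathbf c^T\lambda+\int_R\min_i\{d(x,p_i)-\lambda_i\}\,d\mu. \tag{2}$$

For every $\lambda$, the cost of a feasible relaxed assignment equals

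$$\mathbf c^T\lambda+\int_R\sum_i\big(d(x,p_i)-\lambda_i\big)I_i(x)\,d\mu\ \ge\ h(\lambda). \tag{3}$$

Equality holds if each point is assigned only to minimizing indices, so any such assignment is optimal.

Our sharpest conclusions apply to the following territories.

**(A) Subsets of surfaces.** $R$ is homeomorphic to a subset of a second countable surface, and the geodesic metric is arbitrary. This allows curved obstacles, infinitely many obstacles, terrain, and symmetric travel times that depend on position and direction.

**(B) Polyhedral territories.** $R$ is a connected union of finitely many convex polytopes in $\mathbb R^m$, and the length of a path is measured in any norm. Examples are an airspace among buildings and a warehouse with rectilinear travel.

**(C) Smooth obstacles.** $R$ is a compact connected $C^\infty$ Riemannian manifold of any dimension, with possibly empty $C^\infty$ boundary and with its path metric.

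**(D) Convex obstacles.** $R$ is a convex body in Euclidean $\mathbb R^m$, $m\ge2$, minus the interiors of finitely many disjoint convex bodies lying in its interior, with its path metric. No smoothness is assumed.

## 3 Optimal partitioning

We first record the measurability results that we need; see Kechris [15].

**Theorem 1.** *The following hold in Polish spaces.*

- *A Borel subset of $X\times Y$ whose sections over the points of $X$ are compact has a Borel projection to $X$.*
- *An injective Borel map on a Borel set has a Borel image and a Borel inverse.*
- *Every Polish space has a Borel injection into $[0,1]$.*
- *Analytic sets are preserved by countable unions, countable intersections, and Borel images and preimages. They are measurable for every Borel probability measure.*

The next theorem is our main structural result. It makes no assumption on $\mu$.

**Theorem 2.** *Problem (2) has a maximizer. For every maximizer $\lambda^*$, there is a partition of $R$ into Borel regions $X_S$, indexed by some of the nonempty sets $S\subseteq\{1,\dots,n\}$, and there are hubs $r_S\in X_S$, with the following properties.*

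1. *If $x\in X_S$, every $i\in S$ minimizes $d(x,p_i)-\lambda_i^*$.*
2. *$X_S$ is star-convex about $r_S$, and $d(p_i,x)=d(p_i,r_S)+d(r_S,x)$ for all $x\in X_S$ and $i\in S$. If $S=\{i\}$, then $r_S=p_i$.*
3. *At most $n-1$ regions are ambiguous, meaning $|S|\ge2$. Some union $N_0$ of at most $2(n-1)$ shortest paths contains a shortest path from $p_i$ to $r_S$ for every ambiguous $X_S$ and every $i\in S$.*
4. *There are numbers $z_{iS}\ge0$, for $i\in S$, with*
$$\sum_{i\in S}z_{iS}=\mu(X_S)\quad\forall S,\qquad \sum_{S\ni i}z_{iS}=c_i\quad\forall i. \tag{4}$$
*Every assignment that gives mass $z_{iS}$ of $X_S$ to facility $i$ is optimal for the relaxation of (1).*

*Proof.* **Step 1: choosing routes.** Let $\Gamma$ be the space of shortest paths parametrized at constant speed on $[0,1]$. It is compact in the uniform topology. Choose continuous functions $w_2,w_3,\dots$ whose span is dense in $C(R)$. For $\gamma\in\Gamma$ put

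$$L_0(\gamma)=\operatorname{length}(\gamma),\qquad L_1(\gamma)=0,\qquad L_k(\gamma)=\int_\gamma w_k\,ds\quad(k\ge2).$$

In class (B), we instead let $L_1$ be Euclidean length, and we take the $w_k$ to be the monomials. Each $L_k$ is bounded, lower semicontinuous, invariant under reversal, and additive when a path is cut in two.

Let $\Gamma_0=\Gamma$. Let $\Gamma_k$ consist of the paths in $\Gamma_{k-1}$ that minimize $L_k$ among the members of $\Gamma_{k-1}$ with the same endpoints. For fixed endpoints $x,y$ these sets are nonempty, compact and nested, so their intersection is nonempty. Two paths in the intersection have the same arclength measure, by the choice of the $w_k$, and therefore coincide.

We call this unique path the *route* $[x,y]$, and we write $\sigma[x,y]$ for its arclength measure. Set

$$D_k(x,y)=L_k([x,y]),\qquad D=(D_0,D_1,\dots).$$

Sequences are ordered lexicographically, and this order is compatible with addition. We have

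$$D(x,z)\le D(x,y)+D(y,z),\quad\text{with equality if and only if }y\in[x,z]. \tag{5}$$

Indeed, either the inequality is already strict in the first coordinate, or $[x,y]\cup[y,z]$ is a shortest path. In the second case this path competes with $[x,z]$, and equality forces it to be $[x,z]$. Conversely, if $y\in[x,z]$, cutting $[x,z]$ at $y$ gives the reverse inequality. In particular, every subpath of a route is a route.

Suppose $\Gamma_{k-1}$ is Borel. The set $\{D_k\le t\}$ is the image of $\Gamma_{k-1}\cap\{L_k\le t\}$ under the endpoint map, whose fibers on this set are compact. By Theorem 1, $D_k$ is Borel, and hence so is $\Gamma_k$. By induction and Theorem 1 again, $(x,y)\mapsto[x,y]$ is Borel.

**Step 2: refining the multipliers.** Call a Borel map $J$ from $R$ to the nonempty subsets of $\{1,\dots,n\}$ *feasible* if

$$\mu\{x:J(x)\cap T\ne\emptyset\}\ge c(T)\qquad\text{for all }T\subseteq\{1,\dots,n\}. \tag{6}$$

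Let $J$ be feasible, and let $g_1,\dots,g_n$ be Borel functions with $|g_i|\le C$. We claim that

$$H(\lambda)=\mathbf c^T\lambda+\int_R\min_{i\in J(x)}\{g_i(x)-\lambda_i\}\,d\mu$$

attains its maximum. We also claim that, for any maximizer, the sets $J'(x)\subseteq J(x)$ of minimizing indices form a feasible map.

Suppose the sorted coordinates of $\lambda$ have a gap of size $2C+\delta$ with $\delta>0$. Let $T$ index the coordinates above the gap, and lower them all by $\delta$. The integrand increases by $\delta$ where $J(x)$ meets $T$ and is unchanged elsewhere. By (6), $H$ does not decrease. Since $H$ is continuous and is unchanged by adding a constant to all coordinates, it suffices to maximize over a compact set.

Now start at a maximizer, and raise the coordinates in any set $T$ by $\delta\downarrow0$. By bounded convergence, the one-sided derivative of $H$ is

$$c(T)-\mu\{x:J'(x)\cap T\ne\emptyset\}.$$

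This must be nonpositive, which proves the claims.

Start with $J_{-1}(x)=\{1,\dots,n\}$, and apply the claims successively with $g_i=D_k(\cdot,p_i)$ for $k=0,1,\dots$. This gives multipliers $\lambda_{ik}$ and feasible maps $J_k\subseteq J_{k-1}$. At $k=0$ we have $H=h$, so (2) has a maximizer and we may take $\lambda_{i0}=\lambda_i^*$.

From now on let $J(x)=\bigcap_kJ_k(x)$ and $\Lambda_i=(\lambda_{i0},\lambda_{i1},\dots)$. Then $J(x)$ is the set of indices minimizing $D(x,p_i)-\Lambda_i$. For each $x$ the sets $J_k(x)$ stabilize, so $J$ is feasible by continuity of measure. Our regions are the nonempty sets

$$X_S=\{x:J(x)=S\}.$$

Property 1 is immediate. By the max-flow min-cut theorem, (6) is exactly the condition for (4) to have a nonnegative solution. Together with (3), this gives property 4.

**Step 3: finding the hubs.** Let $i\in J(x)$, $y\in[p_i,x]$ and $j\in J(y)$. By (5),

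$$D(x,p_i)-\Lambda_i=D(x,y)+D(y,p_i)-\Lambda_i\ \ge\ D(x,y)+D(y,p_j)-\Lambda_j\ \ge\ D(x,p_j)-\Lambda_j.$$

Since $i\in J(x)$, equality holds throughout. Hence

$$i\in J(y)\subseteq J(x)\qquad\text{whenever } i\in J(x)\text{ and }y\in[p_i,x]. \tag{7}$$

Next let $i,j\in J(x)$, and put $\sigma_{ij}=\sigma[p_i,x]-\sigma[p_j,x]$. Since $i$ and $j$ tie in every coordinate,

$$\int w_k\,d\sigma_{ij}=\lambda_{ik}-\lambda_{jk}\qquad(k\ge2). \tag{8}$$

The right side does not involve $x$. Therefore *the signed measure $\sigma_{ij}$ is the same for all $x$ with $i,j\in J(x)$.*

Fix $x\in X_S$. Because subpaths of routes are routes, $\bigcap_{j\in S}[p_j,x]$ is a route $[r(x),x]$. The density of $\sigma_{ij}$ with respect to arclength is $\mathbf 1_{[p_i,x]}-\mathbf 1_{[p_j,x]}$. Taking the pointwise maximum of these densities gives

$$\max_{j\in S}\sigma_{ij}=\sigma[p_i,r(x)]\qquad(i\in S).$$

This measure does not depend on $x\in X_S$. It determines $r(x)$, which is the point of its support farthest from $p_i$, or $p_i$ itself if the measure is zero. Thus $r(x)$ is a constant $r_S$.

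A point $y\in[r_S,x]$ lies on $[p_i,x]$ for every $i\in S$, so (7) gives $J(y)=S$. We have shown that

$$[p_i,x]=[p_i,r_S]\cup[r_S,x]\quad\text{and}\quad[r_S,x]\subseteq X_S\qquad(x\in X_S,\ i\in S). \tag{9}$$

Clearly $r_{\{i\}}=p_i$, so property 2 holds.

**Step 4: counting the hubs.** Let $u(x)=\min_i\{d(x,p_i)-\lambda_i^*\}$. List the ambiguous index sets as $S_1,\dots,S_b$, with hubs $r_1,\dots,r_b$, so that $u(r_1)\le\dots\le u(r_b)$.

Let $W_l$ be the union of the routes $[p_i,r_{l'}]$ with $l'\le l$ and $i\in S_{l'}$. It is closed, and $W_0=\emptyset$. Let $G_l$ be the graph on $\{1,\dots,n\}$ that joins two indices when both lie in one of $S_1,\dots,S_l$.

By (7), $u$ increases strictly along each of these routes. The hubs are distinct because their regions are disjoint. Hence $r_l\notin W_{l-1}$.

Suppose $i,j\in S_l$ lie in one component of $G_{l-1}$. By (8), $\sigma_{ij}$ is the sum of the measures $\sigma_{i'j'}$ over the edges of a path from $i$ to $j$ in $G_{l-1}$. It is therefore concentrated on $W_{l-1}$. The set $[p_i,r_l]\setminus[p_j,r_l]$ is either empty or a half-open arc on which $\sigma_{ij}$ has density $1$. Since $W_{l-1}$ is closed,

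$$[p_i,r_l]\setminus[p_j,r_l]\subseteq W_{l-1}. \tag{10}$$

Let $k_l$ be the number of components of $G_{l-1}$ that meet $S_l$. Suppose $k_l=1$, and choose $i\in S_l$ with $p_i\ne r_l$. Step 3, applied at $x=r_l$, gives $\bigcap_{j\in S_l}[p_j,r_l]=\{r_l\}$. By (10), the closed set $W_{l-1}$ contains $[p_i,r_l]\setminus\{r_l\}$, and hence contains $r_l$. This is a contradiction, so $k_l\ge2$.

Passing from $G_{l-1}$ to $G_l$ reduces the number of components by $k_l-1$. Hence

$$b\le\sum_l(k_l-1)\le n-1.$$

By (10), $W_l$ is obtained from $W_{l-1}$ by adding one route for each of the $k_l$ components. So $N_0=W_b$ is a union of $\sum_lk_l\le2(n-1)$ routes, which proves property 3. $\square$

It remains to divide the ambiguous regions. In Section 4 we prove the following.

**Theorem 3.** *Suppose that $\mu$ has no atoms, and let $\epsilon>0$. There are an optimal partition $R_1,\dots,R_n$ for (1), of cost $\max h$, a union $N$ of at most $3(n-1)$ shortest paths, and a set $E$ with $\mu(E)<\epsilon$, such that*

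$$[p_i,x]\subseteq R_i\cup N\cup E\qquad\text{for every }i\text{ and every }x\in R_i.$$

*If $R$ belongs to one of the classes (A)–(D), we can take $E=\emptyset$.*

**Remark 1.** Let $\widehat R_i=\bigcup_{x\in R_i}[p_i,x]$. This set contains $p_i$ and is star-convex about it. If $E=\emptyset$, then $R_i\subseteq\widehat R_i\subseteq R_i\cup N$. Thus, in classes (A)–(D), whenever shortest paths have mass zero, the $\widehat R_i$ are optimal star-convex districts of masses $c_i$ that overlap only in the null set $N$. The planar polygonal case is the result of [8].

## 4 Dividing the ambiguous regions

In this section $\mu$ has no atoms. Fix a root $r\in R$, and call $|x|=d(r,x)$ the *level* of $x$. We say that $x$ is a *descendant* of $y$ if $y\in[r,x]$. The descendants of $y$ form its *subtree* $T_y$, which is Borel by (5). Two points are *comparable* if one is a descendant of the other. Two routes from $r$ intersect in a common initial route, and incomparable points have disjoint subtrees.

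This tree may branch uncountably often, so it is not clear that it has a measurable depth-first order. We isolate what is needed. A *key with exceptional set $E$* is a measurable map $\kappa$ from $R$ to a lexicographically ordered product of compact intervals. The product is indexed by $\{1,\dots,q\}$ or by $\{1,2,\dots\}\cup\{\infty\}$, and we require:

- every fiber of $\kappa$ has mass zero;
- for each $y\notin E$, either $\kappa$ is constant on $T_y$, or $T_y$ is the preimage of an order interval.

**Lemma 4.** *Let $\kappa$ be a key, let $B$ be measurable, and let $0<z<\mu(B)$. There is a threshold $\tau$ such that $A=\{\kappa<\tau\}$ satisfies $\mu(A\cap B)=z$. Moreover, a single shortest path contains every $y\notin E$ whose subtree meets both $A$ and $R\setminus A$.*

*Proof.* We choose the coordinates of $\tau$ in turn. Let $A_k$ and $F_k$ be the subsets of $B$ on which $(\kappa_1,\dots,\kappa_k)$ is respectively less than and equal to $(\tau_1,\dots,\tau_k)$. Start from $A_0=\emptyset$ and $F_0=B$. Let $\tau_k$ be the least $t$ in the $k$th interval with

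$$\mu(A_{k-1})+\mu(F_{k-1}\cap\{\kappa_k\le t\})\ge z.$$

This preserves the inequalities $\mu(A_k)\le z\le\mu(A_k\cup F_k)$. They also survive the monotone limit $k\to\infty$, after which we choose $\tau_\infty$ in the same way if it is needed. The final set $F$ lies in a fiber and is null, so $\mu(A\cap B)=z$.

Suppose $y,y'\notin E$ both have subtrees meeting $A$ and its complement. Choose $x\in T_y\cap A$ and $x'\in T_{y'}\cap A$, where by symmetry $\kappa(x)\le\kappa(x')$. Choose $x''\in T_y\setminus A$. Then $\kappa(x)\le\kappa(x')<\kappa(x'')$. Since $T_y$ must be the preimage of an interval, $x'\in T_y$. Hence $y$ and $y'$ are comparable. The routes from $r$ to all such points are therefore nested, and the closure of their union, if nonempty, is a shortest path. $\square$

**Lemma 5.** *For every root and every $\epsilon>0$ there is a key with $\mu(E)<\epsilon$. In classes (A)–(D) there is a key with $E=\emptyset$.*

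*Proof.* **Class (B).** Let $R$ be a union of $M$ convex polytopes. The segment between two points of one polytope is a shortest path, and it is the unique minimizer of $L_1$. Hence a path in $\Gamma_1$ meets each polytope in at most one segment or point. It thus has at most $M$ maximal straight pieces.

Let $\kappa(x)=(e_1,\ell_1,\dots,e_M,\ell_M)$ list the Euclidean unit directions and lengths of the pieces of $[r,x]$, padded with zeros. This map is injective, so its fibers are null. It is Borel by Theorem 1.

Suppose $[r,y]$ has $k\ge1$ pieces. Then $x\in T_y$ exactly when $\kappa(x)$ agrees with $\kappa(y)$ through $e_k$ and $\ell_k(x)\ge\ell_k(y)$. This condition describes an order interval. Also $T_r=R$. So $\kappa$ is a key with $E=\emptyset$.

**A general construction.** Define the *trunk* $K=\{y:\mu(T_y)>0\}$. It contains $r$, and it contains $[r,y]$ whenever it contains $y$.

For $\delta>0$, any family of pairwise incomparable points in $K_\delta=\{y:\mu(T_y)>\delta\}$ is finite. So $K_\delta$ has finitely many points at each rational level, and finitely many points with no proper descendant in $K_\delta$. The routes to these countably many points cover $K_\delta$. Therefore $K$ is the union of a sequence of routes $P_1,P_2,\dots$ from $r$.

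Two points $x,x'\notin K$ lie in the same *branch* if $[r,x]\cap[r,x']\not\subseteq K$. This is an equivalence relation. The branch of $x$ is the union of the nested null sets $T_y$ with $y\in[r,x]\setminus K$. Countably many of these suffice, so every branch is Borel and null.

Let $t_k(x)$ be the length of $[r,x]\cap P_k$. It is Borel, because $\{t_k\ge t\}$ is a subtree or is empty. Suppose that we have a measurable map $s:R\to R$ with the following properties:

- $s$ is the identity on $K$;
- $s$ maps each branch into itself;
- $s$ is constant on $T_y$ for every $y\notin K\cup E$.

Let $\phi:R\to[0,1]$ be a Borel injection. We claim that

$$\kappa=(t_1,t_2,\dots;\ \phi\circ s)$$

is a key. Each fiber lies in a branch or is a single point, so it is null. If $y\notin P_j$, then $t_j$ is constant on $T_y$. Hence $\kappa$ is constant on $T_y$ for $y\notin K\cup E$. If $y\in K$ and $k$ is the first index with $y\in P_k$, then

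$$T_y=\{x:\ t_j(x)=t_j(y)\text{ for }j<k,\quad t_k(x)\ge|y|\},$$

which is the preimage of an order interval. It remains to construct $s$.

For $x\notin K$, let the *base* $a(x)$ be the point of $[r,x]$ at level $\sup_kt_k(x)$. It is a Borel function of $x$ and is constant on each branch. If $a(x)\notin K$, it belongs to the branch of $x$. If $a(x)\in K$, we call the branch *open*. In an open branch, any two routes share a nontrivial segment beyond the base.

**Arbitrary $R$.** Fix $\delta>0$. On branches that are not open, put $s=a$. On open branches, let $s(x)$ be the point of $[r,x]$ at level $\min\{|x|,|a(x)|+\delta\}$. Let $E$ consist of the points $x$ of open branches with $|x|<|a(x)|+\delta$. Then $s$ has the required properties. As $\delta\downarrow0$, the sets $E$ decrease to the empty set, so $\mu(E)<\epsilon$ for small $\delta$.

**Removing $E$.** It suffices to find analytic sets $Z_1,Z_2,\dots$ such that all but countably many branches meet some $Z_j$ in exactly one point. On such a branch, let $s$ be that point for the first such $j$. On each remaining branch, let $s$ be any one of its points.

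To see that $s$ is measurable, note that the branch relation is analytic. Hence the union of the branches meeting $Z_j\cap B$ is analytic for every Borel $B$. So is the union of the branches meeting $Z_j$ at least twice. Preimages under $s$ are countable Boolean combinations of such sets and Borel sets.

We use the following countable family:

- the set $\{x\notin K:a(x)=x\}$;
- the level sets $V_t=\{x:|x|=t\}$, for rational $t$;
- the sets $V_{t',t}$ of points at level $t'$ with at least two descendants at level $t$, for rational $t'<t$.

The first set meets each branch that is not open exactly once. Only open branches remain.

**Class (A).** A *triod* is a union of three arcs with a common endpoint that are otherwise disjoint. By Moore's theorem [17], every family of disjoint triods in the plane is countable. The same holds on a surface, since every triod contains a smaller one in a chart of a fixed countable atlas.

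An open branch with two incomparable points contains a triod, centered where their routes separate. So all but countably many open branches consist of pairwise comparable points. Each of these meets $V_t$ exactly once for a rational $t$ slightly above the level of its base.

**Classes (C) and (D).** Call a path *straight* if it solves the geodesic equation in class (C), or is a line segment in class (D). Two straight paths of equal length that share a nontrivial initial segment coincide. We use the following property.

$(*)$ *Every $a\in R$ has a radius $\rho>0$ such that, if two shortest paths of the same length less than $\rho$ start at $a$, share a nontrivial initial segment, and then separate, one of them is straight from the separation point onward.*

If $a$ is not on the boundary in class (C), or not on an obstacle in class (D), all sufficiently short shortest paths from $a$ are straight. So $(*)$ holds at such points.

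At a boundary point in class (C), $(*)$ follows from the Cauchy uniqueness theorem of Alexander, Berg and Bishop [1]. It concerns two distinct locally shortest paths in a small neighborhood of a boundary point, with the same initial point, initial tangent and length. It states that one is an *involute* of the other: it follows the other and then finishes with an interior geodesic segment.

In class (D) we may assume $m\ge3$, since $m=2$ falls under (A). Let $a$ lie on the obstacle $O$, and take $\rho$ smaller than the distance from $a$ to the other obstacles. A shortest path from $a$ of length less than $\rho$ is straight wherever it avoids $O$. By convexity it cannot leave $O$ and return. It therefore consists of a shortest path of $\partial O$ followed by a segment, either of which may be trivial. The hypersurface $\partial O$ has nonnegative curvature in the sense of Alexandrov [2], and shortest paths in such spaces do not branch [7, Chapter 10]. So two paths that separate cannot both continue along $\partial O$. This proves $(*)$.

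Now consider an open branch with base $a$. Choose a rational $t<|a|+\rho$ such that the branch meets $V_t$. If it meets $V_t$ once, we are done. Otherwise two of its routes to level $t$ separate at a level above $|a|$. Choose a rational $t'$ strictly between $|a|$ and that level. The branch then meets $V_{t',t}$.

Suppose it meets $V_{t',t}$ in two points $y\ne y'$. Their routes separate at a point $e$ with $|a|<|e|<t'$. The routes from $e$ to two descendants of $y$ at level $t$ share $[e,y]$, so they are not both straight. Thus $y$ has a descendant $x$ at level $t$ with $[e,x]$ not straight. Likewise $y'$ has such a descendant $x'$. The routes $[a,x]$ and $[a,x']$ separate at $e$ and contradict $(*)$. So the branch meets $V_{t',t}$ exactly once. $\square$

*Proof of Theorem 3.* Choose a vertex $z$ of the transportation polytope (4). Its positive entries form a forest on the facilities and the regions. For a region of positive mass, let $q_S$ be the number of indices $i$ with $z_{iS}>0$. Counting the edges of the forest gives $\sum_S(q_S-1)\le n-1$.

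Give each null region to any facility in its index set. Give each region with $q_S=1$ to the facility with $z_{iS}>0$.

For each remaining region, take a key rooted at $r_S$ whose exceptional set has mass less than $\epsilon/n$, and is empty in classes (A)–(D). Apply Lemma 4 with $B=X_S$ to the $q_S-1$ proper partial sums of the positive $z_{iS}$. The resulting sets $\{\kappa<\tau\}$ are nested. They cut $X_S$ into pieces of masses $z_{iS}$, which we give to the corresponding facilities. By Theorem 2 and (3), this partition is optimal and has cost $\max h$.

Let $E$ be the union of the exceptional sets. Let $N$ be the union of $N_0$ and the at most $n-1$ paths supplied by Lemma 4.

Take $x\in R_i\cap X_S$ and decompose $[p_i,x]$ as in (9). If $S=\{i\}$, the whole route lies in $X_S\subseteq R_i$. Otherwise $[p_i,r_S]\subseteq N_0$. A point $y\in[r_S,x]\setminus(N\cup E)$ lies in $X_S$, and none of the cuts of $X_S$ splits its subtree. That subtree contains both $y$ and $x$, so $y\in R_i$. $\square$

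## 5 Complexity of the districts

In general, Theorem 3 gives only measurable districts. For polyhedra with a semialgebraic norm, finitely many refinements suffice and the districts have finite descriptions. We use two standard facts [5]. Sets defined by first-order formulas from semialgebraic sets are semialgebraic. Also, $\dim(\overline A\setminus A)<\dim A$ for every nonempty semialgebraic set $A$.

**Theorem 6.** *Let $R\subset\mathbb R^m$, $m\ge2$, be in class (B) with a semialgebraic norm, such as $\ell_1$, $\ell_2$ or $\ell_\infty$. Let $\mu$ have a density with respect to Lebesgue measure. Then $R$ is covered by closed semialgebraic districts of masses $c_i$ and total cost $\max h$. They are star-convex about their facilities, and any two intersect in dimension at most $m-1$.*

*Proof.* Let $R$ be a union of $M$ convex polytopes. Let $\nu\ne0$ be a signed sum of the arclength measures of at most $4M$ segments. We first show that some polynomial of degree at most $16M$ has nonzero integral against $\nu$.

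On some line, $\nu$ has a nonzero piecewise constant density with at most $8M$ breakpoints. Choose a polynomial of degree at most $8M$ whose sign on this line agrees almost everywhere with that of the density, wherever the density is nonzero. Multiply it by the squared Euclidean distances to the other lines that carry segments. The product has positive integral against $\nu$.

Choose $k_0$ so that $w_2,\dots,w_{k_0}$ include all monomials of degree at most $16M$. Paths in $\Gamma_1$ have at most $M$ pieces, so $\Gamma_{k_0}$ already contains just one path for each pair of endpoints. The route is therefore the lexicographic minimizer of $(L_0,\dots,L_{k_0})$ among polygonal paths in $R$ with at most $M$ pieces. Each $L_k$ is a semialgebraic function of the vertices. Hence the routes, the map $J_{k_0}$, and the key for class (B) are all semialgebraic.

Suppose $J_{k_0}(x)=J_{k_0}(x')$, and let $i,j$ belong to this set. The measure

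$$\sigma[p_i,x]-\sigma[p_j,x]-\sigma[p_i,x']+\sigma[p_j,x']$$

annihilates $w_2,\dots,w_{k_0}$, so it vanishes. All later comparisons between $i$ and $j$ thus have the same outcome at $x$ and at $x'$. Hence $J(x)=J(x')$.

It follows that the regions $X_S$ are semialgebraic. So are the sets $R_i$ of Theorem 3 and $\widehat R_i$ of Remark 1. We take the closures of the $\widehat R_i$ as districts. They are star-convex because $\Gamma$ is compact. Each differs from $R_i$ only within $N\cup(\overline{R_i}\setminus R_i)$, which has dimension at most $m-1$ and mass zero. $\square$

## 6 Examples

### 6.1 The number of hubs and shared paths

Let $n\ge2$, and place $p_i=i$ on the segment $[1,n]$. For $k=1,\dots,n-1$, attach at $k+\frac12$ a segment, the $k$th *stalk*, that ends in a disk. Spread mass $1/(n-1)$ uniformly over each disk, and let $c_i=1/n$.

Exactly one table of amounts is feasible while using only nearest facilities. It gives mass $\frac{n-k}{n(n-1)}$ of disk $k$ to $p_k$ and mass $\frac{k}{n(n-1)}$ to $p_{k+1}$. So $\lambda^*=0$ is optimal, and every optimal assignment splits every disk.

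In Theorem 2, disk $k$ can meet only $X_{\{k\}}$, $X_{\{k+1\}}$ and $X_{\{k,k+1\}}$. The first two cannot both meet it, since both would then contain the stalk. Hence all $n-1$ regions $X_{\{k,k+1\}}$ occur, and the bound $n-1$ is sharp.

Similarly, if $E=\emptyset$ in Theorem 3, then $N$ contains every stalk. A shortest path enters at most two stalks, so at least $(n-1)/2$ paths are needed. The bound $3(n-1)$ thus has the right order; we do not claim that the constant is best.

### 6.2 A territory with no star-convex partition

**Theorem 7.** *There is a set $R\subset\mathbb R^3$ that is compact and geodesic in its path metric, with two facilities and a probability measure $\mu$ vanishing on all shortest paths, such that the following holds. If $A_1$ and $A_2$ are measurable sets of positive mass, star-convex about $p_1$ and $p_2$ respectively, then $\mu(A_1\cap A_2)>0$.*

*Proof.* Use coordinates $(\xi,\eta,\zeta)$. For suitable constants $H$ and $\ell$, we fold a flat ribbon $[0,1]\times[0,\ell]$ without stretching or self-intersection. Its point $(s,\ell)$ is to lie at $(s,0,H)$, and its point $(s,0)$ at $(s-\frac12,0,H/2)$. The rest is to lie in $\{\eta>0,\ H/2<\zeta<H\}$.

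To do this, slope the ribbon down to the plane $\eta=1$, let it run down that plane, and slope it back to $\eta=0$. In the vertical part, make a triangular pleat pointing into $\eta>1$, with three parallel creases at $45^\circ$ to the ribbon. The pleat translates the remainder of the ribbon perpendicularly to the creases, and we choose its size so that $\xi$ changes by $-\frac12$. Everything fits if $H$ is large.

Let $Y_0$ be the union of this ribbon and its rotation by $\pi$ about the $\zeta$-axis. The two ribbons carry the two halves of the segment $|\xi|\le1$ at height $H$ onto the same segment $|\xi|\le\frac12$ at height $H/2$. Put $Y_k=2^{-k}Y_0$.

Let $R$ consist of all the $Y_k$, the origin $o$, and two segments from $o$ into $\zeta<0$ that end at $p_1$ and $p_2$. Let $\mu$ be normalized surface area. All of $Y_k$ is within path distance $2^{1-k}\ell$ of $o$. So $R$ is compact in its path metric, and hence geodesic. Shortest paths have zero area.

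At the point of $Y_k$ with ribbon coordinates $(s,t)$, set $v=2^{-k}(\ell+t)$. This function is continuous, and it changes at most at unit speed along paths. Within a ribbon it decreases at unit speed only in the lengthwise direction. Therefore $v=d(\cdot,o)$, and every shortest path from a ribbon to a facility runs lengthwise down all later ribbons.

Label a lengthwise line of $Y_k$ by the $\xi$-coordinate of its top end, multiplied by $2^k$. Labels lie in $[-1,1]$, and we discard the dyadic ones. The line with label $\xi$ continues in $Y_{k+1}$ as the line with label

$$g(\xi)=2\xi-\operatorname{sign}\xi.$$

By Fubini's theorem, there are an index $k$ and a set $B$ of labels of positive length whose lines in $Y_k$ all meet $A_1$. By star-convexity, $A_1$ contains every line of $Y_{k+j}$ with label in $g^j(B)$, for each $j\ge1$.

The map $g^j$ takes each open dyadic interval of length $2^{1-j}$ affinely onto $(-1,1)$. By the Lebesgue density theorem, the length of $g^j(B)$ tends to $2$. So $A_1$ contains more than half of the area of $Y_l$ for all large $l$. The same holds for $A_2$, and hence $\mu(A_1\cap A_2)>0$. $\square$

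By Remark 1, the set $E$ in Theorem 3 cannot be removed for this territory. This remains true if optimality is dropped and $N$ is allowed to be any null set.
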